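# Finding stationary couples of bilinear and bilinear fractional problems is CLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** : A couple $(x,y)$ is stationary for a bilinear fractional problem when neither $x$ nor $y$ can be improved while the other is kept fixed. We prove that finding such a couple, whether or not it is made of vertices, is complete for the class CLS = PPAD ∩ PLS when the denominator is constant and the constraint sets are two unit cubes. For a bilinear denominator and arbitrary bounded polyhedra, the problem with a tolerance written in binary is CLS-complete as well. It follows that computing a mixed Nash equilibrium of a bipartite network coordination game with two strategies per player is CLS-complete.

## 1 Introduction

The cutting plane method of Konno [14] (1976) for bilinear problems, and its extension by Malivert [15] (1998) to bilinear fractional objectives, alternate a local phase and a cut. The local phase first computes a *stationary couple*, that is, a point which is optimal in $x$ for fixed $y$ and optimal in $y$ for fixed $x$. Alternating minimization reaches one in finitely many steps [15, Theorem 3.1]. We ask whether this task, the weakest one in the method, can be carried out in polynomial time by any algorithm.

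Schäffer & Yannakakis [16] (1991) proved that local optimization of a quadratic function of binary variables is PLS-complete. This does not answer the question, since a stationary couple need not be made of vertices. For the maximum cut function, for instance, the centre of the cube is always stationary. Cai & Daskalakis [3] (2011) and Daskalakis & Papadimitriou [4] (2011) met the question in the form of mixed equilibria of network coordination games, and placed it in PPAD ∩ PLS and in CLS. Fearnley, Goldberg, Hollender & Savani [6] (2021) showed that these two classes coincide.

Three results come close to ours. Babichenko & Rubinstein [1] (2021) obtained CLS-hardness for Kuhn-Tucker points of multilinear polynomials of degree five on a cube. Fearnley et al. [7] (2024) obtained it for degree two, by a construction which relies on squares of variables. Hollender, Maystre & Nagarajan [11] (2024) removed the squares at the price of adding maximizing variables. To our knowledge, minimization in degree two without squares has remained open. The difficulty is that such a function is affine along every coordinate, so that no variable can be held at a fractional value by a convex penalty.

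We settle this case, with the further restriction that the variables form two blocks. Consequently a polynomial algorithm for stationary couples of bilinear functions on two cubes would solve every problem of PPAD ∩ PLS in polynomial time. In particular it would give approximate stationary couples for all bilinear fractional problems on bounded polyhedra.

Several known ideas enter the proof. A path is represented by a valley, as in [12, 6], and two groups of variables imitate each other, as in [1]. We also use the quadratic representation of a negative monomial [9], reversible computation [2], and a clock which follows the Gray code, like the path of Klee & Minty [13]. Our contribution is an imitation device whose stationary couples are all controlled by nearby slopes, together with a potential which tolerates the errors of this device.

Section 2 states the theorem and proves membership in CLS. Section 3 replaces a sum of products of functions of one variable by a bilinear function. Section 4 encodes a CLS-complete problem by Boolean constraints, and Section 5 builds the potential and ends the proof. An example and two applications to games follow.

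## 2 The model

As in [15], the problem is

$$(\mathcal P)\qquad \min_{x\in P_1,\ y\in P_2} F(x,y)=\frac{\phi(x,y)}{\psi(x,y)},$$

where $\phi$ and $\psi$ are affine in $x$ and in $y$ separately. We call such functions bilinear. The sets $P_1,P_2$ are nonempty bounded polyhedra given by inequalities, all data are rational, and $\psi$ is meant to be positive on $P_1\times P_2$.

For $\varepsilon\ge0$, a feasible couple $(\hat x,\hat y)$ is *$\varepsilon$-stationary* if, for all $x\in P_1$ and $y\in P_2$,

$$\nabla_xF(\hat x,\hat y)\cdot(x-\hat x)\ge-\varepsilon,\qquad \nabla_yF(\hat x,\hat y)\cdot(y-\hat y)\ge-\varepsilon .$$

With $\lambda=F(\hat x,\hat y)$ one has

$$\nabla_xF(\hat x,\hat y)\cdot(x-\hat x)=\frac{\phi(x,\hat y)-\lambda\psi(x,\hat y)}{\psi(\hat x,\hat y)}, \tag{2.1}$$

so $\varepsilon=0$ gives the stationary couples. We study two search problems.

$(\mathcal S_0)$ Given a bilinear function on $[0,1]^{n_1}\times[0,1]^{n_2}$, find a rational stationary couple.

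$(\mathcal S)$ Given the data of $(\mathcal P)$ and $\varepsilon>0$ in binary, find an $\varepsilon$-stationary couple, or a feasible couple with $\psi\le0$.

The second kind of answer only serves to make $(\mathcal S)$ solvable on ill-posed inputs.

**Theorem 2.1** *The problems $(\mathcal S_0)$ and $(\mathcal S)$ are CLS-complete.*

We shall use the equality CLS = PPAD ∩ PLS [6]. The easy half of the theorem follows from standard arguments.

**Proposition 2.2** *The problem $(\mathcal S)$ belongs to CLS, and $(\mathcal S_0)$ reduces to $(\mathcal S)$.*

**Proof** : At a couple of vertices with $\psi>0$, minimize the numerator of (2.1) over $P_1$, and its analogue over $P_2$. If neither minimum is negative, the couple is stationary. Otherwise we obtain a couple of vertices at which $F$ is smaller or $\psi\le0$. Vertices and their values have polynomial length, so $(\mathcal S)$ is in PLS.

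Let $G=\psi\nabla\phi-\phi\nabla\psi$ and let $\Pi$ be the Euclidean projection on $P_1\times P_2$. The map $w\mapsto\Pi(w-G(w))$ is computable in polynomial time and has a Lipschitz constant of polynomial binary length. For such a self-map of a polytope, finding a point $w$ moved by at most $\varepsilon'$ is in PPAD [5]. This point satisfies

$$G(w)\cdot(w'-w)\ge-\varepsilon'\big(\operatorname{diam}(P_1\times P_2)+\|G(w)\|\big)$$

for all feasible $w'$. Let $\psi_0>0$, of polynomial length, be a lower bound for the positive values of $\psi$ at couples of vertices. If $\psi(w)\ge\psi_0$, then $w$ is $\varepsilon$-stationary for a suitable $\varepsilon'$, since $\nabla F=G/\psi^2$. If not, minimizing $\psi$ in $x$ and then in $y$ gives a couple of vertices with $\psi\le0$. Thus $(\mathcal S)$ is in PPAD.

Finally, let $w$ be $\varepsilon$-stationary for a bilinear $\phi$ on two cubes. With $t=\sqrt\varepsilon$, each coordinate satisfies one of the three conditions

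$$|\partial_i\phi(w)|\le t;\qquad \partial_i\phi(w)\ge0,\ w_i\le t;\qquad \partial_i\phi(w)\le0,\ 1-w_i\le t .$$

Keep one satisfied condition for each $i$, and minimize $t$ over $(w,t)$, with $w$ in the cube. This is a linear program whose data do not involve $\varepsilon$, so its value has polynomial length. For a small enough $\varepsilon$ of polynomial length the value is therefore zero, and an optimal $w$ is stationary. ∎

It remains to prove that $(\mathcal S_0)$ is CLS-hard. Recall that on cubes, stationarity means that $\partial_i\phi\le0$ whenever $w_i>0$, and $\partial_i\phi\ge0$ whenever $w_i<1$.

## 3 Stationary couples and sums of products

For $x,y\in[0,1]^N$ put $X=\sum_kx_k$, $Y=\sum_ky_k$ and

$$S(x,y)=\sum_{k=1}^N(k-1)x_k+\sum_{k=1}^Nky_k-XY. \tag{3.1}$$

This function vanishes along the path which raises $x_1,y_1,x_2,y_2,\dots$ from $0$ to $1$ one after the other. A vector is *sorted* if it has the form $(1,\dots,1,t,0,\dots,0)$ with $t\in[0,1]$.

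**Proposition 3.1** *Let $(x,y)$ be stationary for $S+\sum_k(p_kx_k+q_ky_k)$, where $|p_k|,|q_k|<1/4$. Let $j$ be an integer nearest to $X$ and $J=[j-2,j+1]\cap[0,N]$. Then :*

*(i) $x$ and $y$ are sorted, and $X,Y\in J$;*

*(ii) if $j>0$, then $\min(p_k,q_k)\le0$ for some $k$ with $[k-1,k]\subset J$;*

*(iii) if $j<N$, then $\max(p_k,q_k)\ge0$ for some $k$ with $[k-1,k]\subset J$.*

**Proof** : The partial derivatives in $x_k$ and $y_k$ are $k-1-Y+p_k$ and $k-X+q_k$. Both increase strictly with $k$, so $x$ and $y$ are sorted.

Suppose $X>0$ and take $k=\lceil X\rceil$. As $x_k>0$, we have $Y\ge k-1+p_k\ge X-5/4$. If $p_k>0$, then $y_k>0$, whence $q_k\le X-k\le0$. This proves (ii).

Suppose $X<N$ and take $k=\lfloor X\rfloor+1$. As $x_k<1$, we have $Y\le k-1+p_k\le X+1/4$. If $p_k<0$, then $k\ge2$ and $y_{k-1}<1$, whence $q_{k-1}\ge X-(k-1)\ge0$. This proves (iii).

The lower bound on $Y$ is trivial when $X=0$, and the upper bound when $X=N$. Hence $X,Y\in J$. ∎

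We now describe what this device can simulate. A *term* is a function on $[0,1]^d$ of the form

$$T(\xi)=-\prod_{i\in I_T}f_{T,i}(\xi_i),\qquad 1\le|I_T|\le5,$$

with factors which are nonnegative, continuous and piecewise $C^1$. Up to an additive constant, every continuous piecewise $C^1$ function of one coordinate is a term.

Let $1/h$ be a positive integer and $0<\delta<h/10$. The *grid* $0=s_0<\dots<s_N=1$ consists of the multiples of $h/10$ and of the points $j\delta/5$ and $1-j\delta/5$, $1\le j\le5$. The *window* of $s_j$ is the interval $[s_{\max(0,j-5)},s_{\min(N,j+5)}]$. Every window has length at most $h$, and the windows of $0$ and $1$ have length $\delta$.

Fix a finite family of terms and a point $\xi$ with coordinates in the grid. A *slope in $\xi_i$* is any number

$$\sum_T\partial_iT(\xi^T),$$

where each $\xi^T$ lies in the product of the windows of $\xi_1,\dots,\xi_d$, and all the $\xi^T$ have the same $i$-th coordinate, at which the derivatives exist. The other coordinates may depend on $T$. The point $\xi$ is *critical* if, for every $i$,

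$$\begin{aligned}\xi_i>0&\ \Rightarrow\ \text{some slope in }\xi_i\text{ is}\le\delta,\\ \xi_i<1&\ \Rightarrow\ \text{some slope in }\xi_i\text{ is}\ge-\delta.\end{aligned} \tag{3.2}$$

**Proposition 3.2** *Given a rational grid and a family of terms, described by the rational values of their factors on the grid, one can construct in polynomial time a bilinear function on two cubes, every stationary couple of which yields a critical point in polynomial time.*

**Proof** : Attach to the coordinate $i$ two vectors $x_i,y_i\in[0,1]^N$. For $A\subset\{0,\dots,N\}$ define the affine form

$$A(x_i)=1_A(0)+\sum_{k=1}^N\big(1_A(k)-1_A(k-1)\big)x_{ik}.$$

When $x_i$ is sorted, this is the piecewise linear interpolation of $1_A$ at $X_i=\sum_kx_{ik}$. Let $A^+$ be the set of indices at distance at most $3$ from $A$.

On the grid, each factor is a positive combination of the indicators of its upper level sets. Multiplying out, each term becomes a sum of at most $(N+1)^5$ products $-c_\sigma\prod_{i\in I_\sigma}1_{A_{\sigma i}}$, where $c_\sigma>0$ and $I_\sigma=I_T$. Introduce a variable $t_\sigma\in[0,1]$ for each product of each term, and put

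$$H(x,t)=\sum_\sigma t_\sigma\Big[c_\sigma\Big(|I_\sigma|-1-\sum_{i\in I_\sigma}A_{\sigma i}(x_i)\Big)+\mu\Big(|I_\sigma|-\tfrac12-\sum_{i\in I_\sigma}A^+_{\sigma i}(x_i)\Big)\Big].$$

Here $\mu>0$ is chosen so that $\mu$ times the number of products is at most $\delta\min_k(s_k-s_{k-1})$. Choose $K$ larger than $4|\partial H/\partial x_{ik}|$ for all $i,k$ and all $t$ in the cube. The required function is

$$K\sum_{i=1}^dS(x_i,y_i)+H(x,t)+H(y,t'). \tag{3.3}$$

It is bilinear in the blocks $(x,t')$ and $(y,t)$.

Take a stationary couple of (3.3). Proposition 3.1 applies to each $(x_i,y_i)$, with $Kp_k=\partial H(x,t)/\partial x_{ik}$ and $Kq_k=\partial H(y,t')/\partial y_{ik}$. It gives an index $j_i$ and an interval $J_i$. We show that $\xi=(s_{j_i})_i$ is critical.

Fix $i$ and $[k-1,k]\subset J_i$. Consider a product $\sigma$ such that $1_{A_{\sigma i}}$ changes between $k-1$ and $k$. Then $A_{\sigma i}^+$ contains the integers of $J_i$, so $A^+_{\sigma i}(x_i)=1$. Two cases determine $t_\sigma$.

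- Suppose that for every $l\in I_\sigma\setminus\{i\}$ the set $A_{\sigma l}$ contains all the indices of the window of $\xi_l$. Then $A_{\sigma l}(x_l)=A^+_{\sigma l}(x_l)=1$ for these $l$. The coefficient of $t_\sigma$ is at most $-\mu/2$, and $t_\sigma=1$.
- Suppose that for some such $l$ it contains none of them. Then $A_{\sigma l}(x_l)=A^+_{\sigma l}(x_l)=0$. The coefficient is at least $\mu/2$, and $t_\sigma=0$.

Moreover, the indicators of the level sets of $f_{T,i}$ which change between $k-1$ and $k$ all change in the same direction. Summing over the products, we get

$$Kp_k=-\sum_{T:\,i\in I_T}\pi_T\big(f_{T,i}(s_k)-f_{T,i}(s_{k-1})\big)+e,\qquad |e|\le\delta(s_k-s_{k-1}), \tag{3.4}$$

where $\pi_T$ lies between the minimum and the maximum of $\prod_{l\ne i}f_{T,l}$ on the product of the windows. By continuity, $\pi_T$ is a value of this function there. The same reasoning gives an expression of this form for $Kq_k$.

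If $p_k\le0$, then (3.4) shows that the derivative of $-\sum_T\pi_Tf_{T,i}$ has mean at most $\delta$ on $[s_{k-1},s_k]$. It is at most $\delta$ at some point where all the factors are differentiable, which gives a slope $\le\delta$. The cases $q_k\le0$, $p_k\ge0$ and $q_k\ge0$ are treated alike. Now (3.2) follows from (ii) and (iii) of Proposition 3.1. ∎

## 4 Lines and constraints

We start from the problem End-of-Potential-Line [8]. The *nodes* are the binary words of a given length. Boolean circuits compute two maps $\mathrm{su},\mathrm{pr}$ from nodes to nodes and a map $V$ into $\{0,\dots,2^m-1\}$, $m\ge1$, with $\mathrm{pr}(0)=0\ne\mathrm{su}(0)$ and $V(0)=0$. A *solution* is a node $a$ with one of the following properties :

- $\mathrm{pr}(\mathrm{su}(a))\ne a$;
- $a\ne0$ and $\mathrm{su}(\mathrm{pr}(a))\ne a$;
- $\mathrm{su}(a)\ne a$, $\mathrm{pr}(\mathrm{su}(a))=a$ and $V(\mathrm{su}(a))\le V(a)$.

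Göös et al. [10] proved that finding a solution is complete for PPAD ∩ PLS. We may suppose that $0$ is not a solution.

Call $a$ *regular* if $\mathrm{pr}(\mathrm{su}(a))=a$ and $V(\mathrm{su}(a))>V(a)$. It is *active at time $\tau$* if it is regular and $V(a)\le\tau<V(\mathrm{su}(a))$. The node $0$ is active at time $0$, and no node is active at time $2^m$. We say that $a$ *reveals a solution* if one of $a,\mathrm{su}(a),\mathrm{pr}(a)$ is a solution.

Let $a$ be regular and reveal no solution. The definitions give at once :

$$\mathrm{su}(a)\text{ is regular; if }a\ne0,\text{ then }\mathrm{pr}(a)\text{ is regular and }\mathrm{su}(\mathrm{pr}(a))=a. \tag{4.1}$$

In particular, if such a node is active at time $0$, it is the node $0$.

Put $n=m+1$ and let $w_0,\dots,w_{2^n-1}$ be the reflected Gray code on $n$ digits, going from $00\dots0$ to $10\dots0$. The *pivot* of a word is the position immediately to the left of its last $1$. The two extreme words have no pivot. One passes from $w_{2i}$ to $w_{2i+1}$ by changing the last digit, and from $w_{2i-1}$ to $w_{2i}$ by changing the digit at the pivot.

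Define $\tau(w_i)=\lceil i/2\rceil$. The *pattern* of a word is obtained by writing $*$ at its pivot, if there is one. The following facts are immediate.

- The time $\tau(w)$ depends only on the pattern of $w$.
- A word which agrees with a pattern outside the $*$ has this pattern.
- For $g\in\{0,1\}^{n-1}$, the times $\tau(g,0)$ and $\tau(g,1)$ differ by one.
- $\tau(00\dots0)=0$ and $\tau(10\dots0)=2^m$.

For $b\in\{0,1\}$, a *record* $R_b$ is a string of bits which stores a node and the first $n-1$ symbols of a pattern. Each symbol is stored in two bits, meaning "must be 0" and "must be 1". The record is *valid* if the pattern is that of a word $w$ ending with $b$ and the node is active at time $\tau(w)$. It *matches* $g\in\{0,1\}^{n-1}$ if $g$ obeys the stored requirements. A valid record which matches $g$ thus carries the pattern of $(g,b)$.

Write $b'=1-b$. If $R_b$ has node $a$, let $U_{b'}(g,R_b)$ be the record with the pattern of $(g,b')$ and the following node. It is $a$ if $a$ is active at time $\tau(g,b')$. Otherwise it is $\mathrm{su}(a)$ if $\tau(g,b')>\tau(g,b)$, and $\mathrm{pr}(a)$ in the opposite case.

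**Proposition 4.1** *If $R_b$ is valid, matches $g$, and its node reveals no solution, then $R_{b'}=U_{b'}(g,R_b)$ is valid, matches $g$, and satisfies $U_b(g,R_{b'})=R_b$.*

**Proof** : Let $\tau=\tau(g,b)$. Only a change of node needs an argument. If the new time is $\tau+1$, then $V(\mathrm{su}(a))=\tau+1$. By (4.1), $\mathrm{su}(a)$ is active at time $\tau+1$ and not at time $\tau$, and its predecessor is $a$. If the new time is $\tau-1$, then $V(a)=\tau\ge1$, so $a\ne0$. By (4.1), $\mathrm{pr}(a)$ is active at time $\tau-1$ and not at time $\tau$, and its successor is $a$. ∎

Construct circuits of polynomial size, with gates of at most two inputs, for $U_0$, $U_1$ and the two validity tests. In the test of $R_b$, include a gate copying each bit of $R_b$. The *register* $u$ consists of the bits of $R_0$ and $R_1$ and of one bit per gate. We impose the following constraints, each involving at most three bits of $(u,g)$.

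- $\mathcal B_b$ contains the equations of the gates of the test of $R_b$, the requirement that its output be $1$, and the requirements that $R_b$ match $g$.
- $\mathcal U_b$ contains the equations of the gates of $U_b(g,R_{b'})$, and the equations identifying its outputs with the bits of $R_b$.

Within each family the gate equations come first, in the order of evaluation. The *list $b$* enumerates all the constraints in the order

$$\mathcal B_b,\quad\mathcal U_{b'},\quad\mathcal B_{b'},\quad\mathcal U_b .$$

The *rank* $j_b(c)$ of a constraint $c$ is $0$ on $\mathcal B_b$, and then takes the values $1,2,\dots$ along this list. A Boolean register *reveals a solution* if the node of $R_0$ or of $R_1$ does.

**Proposition 4.2** *Let a Boolean assignment $(u,g)$ satisfy an initial segment of the list $b$ which contains $\mathcal B_b$.*

*(i) Changing any one register bit which occurs in the segment violates a constraint of the segment.*

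*(ii) If $u$ reveals no solution, the next constraint of the list, if any, is of one of two kinds. Either it contains no new register bit and it is satisfied, or it contains exactly one new register bit and it is satisfied by exactly one value of this bit.*

**Proof** : A bit of $R_b$ is tied to its copy. Every other register bit first appears in an equation which defines it from $g$ and earlier bits. This gives (i), and it describes the constraints with a new bit.

The remaining constraints outside $\mathcal B_b$ assert that $R_{b'}$ is valid, that it matches $g$, and that $R_b=U_b(g,R_{b'})$. When one of them is reached, the segment already forces $R_{b'}=U_{b'}(g,R_b)$ and the correct values of the gates concerned. Proposition 4.1 shows that it is satisfied. ∎

We fix a Boolean register $u^0$ in which $R_0$ stores the node $0$ and the pattern $00\dots0$, and which satisfies $\mathcal B_0$ for $g=0$.

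## 5 The potential

The variables are $n$ *dials* $z_1,\dots,z_n$, the register $u$ and a *switch* $\rho$, all with values in $[0,1]$. The dials form a clock, and the last one turns the constraints on and off. The clock is driven forwards where the constraints hold, and backwards elsewhere.

Let $M$ be an even integer which exceeds $n$, the number of constraints and a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Put

$$L=M^2,\quad\Lambda=2M^3,\quad B=M^5,\quad h=M^{-5},\quad\theta=\tfrac1{100},\quad\eta=2^{-L/2},\quad\delta=4^{-L}.$$

Note that $M^{O(M)}\eta\to0$ as $M\to\infty$, and that $2^{-L}=\eta^2$. Write $\langle s\rangle=\max(0,\min(1,s))$ and define

$$E(s)=\Big(\frac{1+s}2\Big)^L,\qquad\gamma(s)=\langle10s-\tfrac92\rangle,$$

$$\alpha(s)=E\big(\langle5|s-\tfrac12|-\tfrac32\rangle\big),\qquad\beta(s)=E\big(\langle2-10|s-\tfrac12|\rangle\big).$$

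Thus $\alpha(0)=\alpha(1)=1$, $\beta=1$ on $[0.4,0.6]$, and at each point one of $\alpha,\beta$ equals $2^{-L}$. The weight of a constraint $c$ is

$$\omega_c(s)=\begin{cases}E\big(\langle2Ms+1-j_0(c)\rangle\big)&\text{if }s\le1/2,\\ E\big(\langle2M(1-s)+1-j_1(c)\rangle\big)&\text{if }s\ge1/2.\end{cases}$$

A constraint is *full* when $\omega_c(z_n)=1$. The full constraints form an initial segment of a list $b$ which contains $\mathcal B_b$. The next constraint may have an intermediate weight, and all later ones have weight $2^{-L}$. If $z_n=b\in\{0,1\}$, all the constraints outside $\mathcal B_b$ have weight $2^{-L}$.

Each of $E,\alpha,\beta,\omega_c$ satisfies $|f'|\le\Lambda f$. On an interval of length $\ell\le h$ it therefore varies by a factor $1+O(\Lambda\ell)$.

Let $v_c$ be the multilinear polynomial equal to $1$ on the assignments which violate $c$ and to $0$ on the others. Then $1-v_c=\sum_e\chi_e$, where $e$ runs over the satisfying assignments of the bits of $c$, and $\chi_e$ is the corresponding product of variables and complements of variables. We substitute $g_k=\gamma(z_k)$ for $k<n$, and set $Q=\sum_c\omega_c(z_n)v_c\ge0$. The potential is

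$$\begin{aligned}\Phi={}&\theta z_1+\eta\sum_i|u_i-u_i^0|+E(\rho)\,(Q-\theta-2\theta z_1)\\&+\sum_{k=1}^{n-1}B^{n-k}\big[\alpha(z_k)z_{k+1}+\beta(z_k)(1-z_{k+1})\big].\end{aligned} \tag{5.1}$$

The $k$-th summand of the last sum is called *link $k$*. Up to a constant, $\Phi$ becomes a sum of terms through the identities

$$\alpha z=\alpha-\alpha(1-z),\qquad\beta(1-z)=\beta-\beta z,\qquad E\omega_cv_c=E-E(1-\omega_c)-\sum_eE\omega_c\chi_e. \tag{5.2}$$

From now on $(z,u,\rho)$ is a critical point of this family of terms. A tilde indicates a value taken somewhere in the relevant window, and $\zeta$ is the common coordinate in the definition of a slope. From (5.2) we read four estimates.

**(a)** Every slope in $\rho$ equals $E'(\zeta)\big(Q-\theta-2\theta z_1+O(M\Lambda h)\big)$. As $E'\ge2^{-L}$ and $M\Lambda h=2/M$, (3.2) gives

$$\rho>0\ \Rightarrow\ Q\le4\theta,\qquad\qquad\rho<1\ \Rightarrow\ Q\ge\theta/2. \tag{5.3}$$

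**(b)** Every slope in $u_i$ equals

$$\pm\eta+E(\rho)\sum_c\omega_c(z_n)\big(\partial v_c/\partial u_i+O(\Lambda h)\big).$$

The sum is over the constraints which contain $u_i$, and the sign is $+$ exactly when $u_i^0=0$.

**(c)** A constraint $c$ contributes $O\big(\Lambda E(\rho)\omega_c(z_n)\big)$ to any slope in a dial.

**(d)** Link $k$ contributes $B^{n-k}(\tilde\alpha-\tilde\beta)$ to a slope in $z_{k+1}$. To a slope in $z_k$ it contributes

$$B^{n-k}\big[\alpha'(\zeta)\tilde z_{k+1}+\beta'(\zeta)(1-\tilde z_{k+1})\big],$$

where the two values $\tilde z_{k+1}$ may differ.

**Proposition 5.1** *Let $k<n$. If $z_k\in[0.4,0.6]$, then $z_{k+1}=1$. If $z_k\in\{0,1\}$, then $z_{k+1}=0$.*

**Proof** : Link $k$ contributes at most $-B^{n-k}/2$ to every slope in $z_{k+1}$ in the first case, and at least $B^{n-k}/2$ in the second. By (c) and (d), the other contributions add up to $O(\Lambda B^{n-k-1}+M\Lambda)=O(B^{n-k}/M)$. We conclude by (3.2). ∎

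The next result says that the clock cannot stop halfway unless the constraints hold it.

**Proposition 5.2** *Suppose that the total contribution of the constraints to every slope in every dial is at most $\nu=M^6\eta$ in absolute value. If $E(\rho)<M\eta$, then $z=0$. If $\rho=1$, then $z=(1,0,\dots,0)$.*

**Proof** : Let $r_k$ be the supremum of the absolute contributions of link $k$ to the slopes in $z_k$, and put $r_n=0$. We claim that $r_k=O\big(\Lambda(r_{k+1}+\nu)\big)$.

Suppose $\beta(z_k)=2^{-L}$. The parts of (d) which involve $\beta$ are then $O(\Lambda B^n2^{-L})$, hence at most $\eta$ in absolute value. If $z_{k+1}=0$, its window has length $\delta$, and $r_k\le\Lambda B^n\delta+\eta\le2\eta$. If $z_{k+1}>0$, some slope in $z_{k+1}$ is at most $\delta$, so

$$\tfrac12B^{n-k}\alpha(z_k)\le r_{k+1}+\nu+\eta+\delta .$$

Since $r_k\le2\Lambda B^{n-k}\alpha(z_k)+\eta$, the claim follows. The case $\alpha(z_k)=2^{-L}$ is symmetric, with $1-z_{k+1}$ in place of $z_{k+1}$.

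By induction $r_1\le M^{O(M)}\eta$. Every slope in $z_1$ is therefore within $\theta/4$ of $\theta(1-2\tilde E)$. If $E(\rho)<M\eta$, all these slopes exceed $\theta/2$,and $z_1=0$. If $\rho=1$, they are all below $-\theta/2$, and $z_1=1$. Proposition 5.1 gives the other coordinates. ∎

Let $(\hat u,\hat g)$ be obtained by rounding each $u_i$ and each $\gamma(z_k)$ to a nearest element of $\{0,1\}$. A register bit is *held* if it occurs in a full constraint.

**Proposition 5.3** *Suppose $\rho>0$. Then $(\hat u,\hat g)$ satisfies all the full constraints. A held bit satisfies $u_i=\hat u_i$ as soon as $E(\rho)\ge M\eta$ or $\hat u_i=u_i^0$.*

**Proof** : By (5.3), $Q\le4\theta<1/8$. A full constraint violated by the rounded assignment would contribute at least $1/8$ to $Q$, which proves the first assertion.

Let $u_i$ be held. Denote by $Q_0$ and $Q_1$ the values of $Q$ when $u_i$ is replaced by $\hat u_i$ and by $1-\hat u_i$. Since $Q$ is nonnegative and affine in $u_i$, we have $Q_0\le2Q\le8\theta$. Proposition 4.2 (i) gives $Q_1\ge1/4$. Thus $Q_1-Q_0\ge0.17$.

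Count the slopes in $u_i$ in the direction leading away from $\hat u_i$. By (b) they are all at least $E(\rho)/8-\eta$, and at least $\eta$ when $\hat u_i=u_i^0$. Under either hypothesis they exceed $\delta$, and (3.2) forces $u_i=\hat u_i$. ∎

**Proposition 5.4** *At every critical point, $\hat u$ reveals a solution.*

**Proof** : Suppose that it does not.

*First case : $E(\rho)<M\eta$.* By (c) the constraints contribute $O(M^5\eta)$ to the slopes in the dials, so Proposition 5.2 gives $z=0$. The full constraints are those of $\mathcal B_0$, and $g=0$.

We show that $u_i=u_i^0$ for every held bit. If $\rho=0$, the sum in (b) contributes $O(M2^{-L})$, so the term $\pm\eta$ prevails and $u=u^0$. If $\rho>0$, Proposition 5.3 shows that the rounded record $R_0$ is valid and matches $g=0$. Its node is active at time $0$ and reveals no solution, so it is the node $0$. Hence $\hat u$ and $u^0$ agree on the held bits, and Proposition 5.3 applies again.

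The full constraints now contribute nothing to $Q$, so $Q\le M2^{-L}$. By (5.3) we get $\rho=1$, contrary to $E(\rho)<M\eta$.

*Second case : $E(\rho)\ge M\eta$.* Here $\rho>0$. By Proposition 5.3 all the held bits are exactly Boolean. Call a constraint *exact* if its register bits are Boolean and, with these bits fixed, $v_c$ vanishes while the dials range over their windows. We claim that

$$\text{every constraint }c\text{ is exact or satisfies }E(\rho)\,\omega_c(z_n)\le3\eta. \tag{5.4}$$

This is clear for the constraints of weight $2^{-L}$. For the others we distinguish two situations.

(A) *Some $z_k$ with $k<n$ lies in $[0.4,0.6]$.* By Proposition 5.1, $z_{k+1}=1$ and all the later dials are $0$. So this $k$ is unique, $z_n=b\in\{0,1\}$, and $k$ is the pivot of $(\hat g,b)$. Only $\mathcal B_b$ has to be considered. The record $R_b$ is valid and matches $\hat g$, so it has $*$ in position $k$. Thus $\mathcal B_b$ holds for both values of $g_k$. For the other indices $l<n$, the function $\gamma$ is constant and Boolean on the window of $z_l$. All the constraints of $\mathcal B_b$ are therefore exact.

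(B) *There is no such $k$.* Then $\gamma$ is constant and Boolean on the windows of $z_1,\dots,z_{n-1}$, and the full constraints are exact. Let $c$ be the next constraint of the list. By Proposition 4.2 (ii), either $c$ is exact, or it prescribes the value of one new bit $u_i$. In the latter event $\partial v_c/\partial u_i=\pm1$, and all the other constraints containing $u_i$ have weight $2^{-L}$. By (b), the slopes leading away from the prescribed value are at least

$$\tfrac12E(\rho)\,\omega_c(z_n)-\eta-O(M2^{-L}).$$

If $E(\rho)\omega_c(z_n)>3\eta$, they exceed $\delta$. Then $u_i$ has the prescribed value and $c$ is exact.

This proves (5.4). As at most one constraint has an intermediate weight, it follows that $Q\le3/M+M2^{-L}<\theta/2$. Hence $\rho=1$ by (5.3).

We next bound the contributions of the constraints to the slopes in the dials. By (c) and (5.4), a constraint which is not exact contributes $O(\Lambda\eta)$. Let $c$ be exact. Its register bits and $\rho$ have windows of length $\delta$, so $\tilde E=1+O(L\delta)$.

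In situation (B), $c$ contributes only to the slopes in $z_n$, by the amount

$$\omega_c'(\zeta)\Big(\tilde E-\sum_e\tilde E\tilde\chi_e\Big)=O(\Lambda L\delta).$$

In situation (A), a constraint outside $\mathcal B_b$ contributes $O(\Lambda2^{-L})$. If $c\in\mathcal B_b$, then $\omega_c=1$ on the window of $z_n$, and $c$ contributes only to the slopes in $z_k$. The amount is $\partial v_c/\partial z_k+O(L\delta)=O(L\delta)$.

The total is $O(M\Lambda\eta)\le\nu$ in both situations. Proposition 5.2 now gives $z=(1,0,\dots,0)$. By Proposition 5.3, $R_0$ is valid and carries the pattern $10\dots0$. Its node is then active at time $2^m$, which is impossible. ∎

**Proof of Theorem 2.1** : The reduction from End-of-Potential-Line to $(\mathcal S_0)$ is the following.

**Step 0** : If the node $0$ is a solution, return it.

**Step 1** : Build the constraints of Section 4 and the terms of (5.1) and (5.2). Form the bilinear function (3.3).

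**Step 2** : From any stationary couple, obtain a critical point by Proposition 3.2.

**Step 3** : Round its register. Test the two stored nodes, their successors and their predecessors, and return a solution.

Step 3 succeeds by Proposition 5.4. The integer $M$ can be taken polynomial in the size of the circuits. There are $O(M)$ terms, the grid has $O(M^5)$ points, and the values of the factors on the grid are rationals of length $M^{O(1)}$. All the steps thus take polynomial time, and $(\mathcal S_0)$ is CLS-hard. Proposition 2.2 completes the proof. ∎

## 6 An example

The obvious way to make $y$ copy $x$ is the penalty $x(1-y)+y(1-x)$. Add to it the increasing function $(x+y)/8$. On $[0,1]^2$ the sum has the three stationary couples $(0,0)$, $(\frac9{16},\frac9{16})$ and $(1,1)$. The last two are created by the penalty.

Now take (3.1) with $N=2$ and add $p_1(x_1+y_1)+p_2(x_2+y_2)$. This simulates a function with successive increments $p_1$ and $p_2$. If $p_1=p_2=1/8$, the argument of Proposition 3.1 gives $X=0$, and the origin is the only stationary couple. If $p_1=1/8$ and $p_2=-1/8$, the simulated function has two local minima separated by a maximum. Accordingly the origin and the point with all coordinates $1$ are stationary, and so is

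$$x=(1,\tfrac18),\qquad y=(\tfrac78,0),$$

which represents the maximum.

## 7 Applications

In a *network coordination game* the players are the vertices of a graph. Each edge carries a cost which is common to its two ends and depends on their strategies, and a player pays the sum over the incident edges. In a *linear congestion game* a strategy is a set of resources, and each resource costs each of its users a nonnegative multiple of the number of its users.

**Corollary 7.1** *Computing a mixed Nash equilibrium is CLS-complete for each of the following classes :*

*(i) network coordination games on bipartite graphs, with two strategies per player;*

*(ii) linear congestion games with two strategies per player, in which each resource is available to at most two players.*

**Proof** : In both classes the equilibria are the Kuhn-Tucker points of the expected potential, which is a quadratic function on a cube. The search for such a point is in CLS [7].

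Conversely, let $\phi$ be an instance of $(\mathcal S_0)$. Take one player per coordinate, the coordinate being the probability of strategy $1$.

For (i), give to the edge $(x_i,y_j)$ the monomial of $\phi$ in $x_iy_j$, and assign each linear monomial to one edge at the corresponding player.

For (ii), write $\phi$ as an affine function plus a positive combination of products $x_iy_j$ and $x_i(1-y_j)$. For a product with coefficient $a$, create a resource with multiplier $a$, contained in the two strategies which make the product equal to $1$. The derivative of a player's expected cost in his own coordinate then differs from that of $\phi$ by a constant. A private resource, placed in one of his two strategies, cancels this constant.

In both games each player's expected cost has the same derivative in his own coordinate as $\phi$. The equilibria are therefore the stationary couples of $\phi$, and Theorem 2.1 applies. ∎

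The coefficients produced by our reduction have polynomial length but exponential magnitude. Large coefficients cannot be avoided unless CLS is solvable in polynomial time : on two cubes, with integer coefficients of polynomial magnitude, each improving step of alternating minimization between vertices gains at least one unit, so the method stops after polynomially many steps.
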